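# The Sparsest Consistent Forced-Choice Allocation Rules

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at each stage $t=1,2,\dots$ we sample from one of $k\ge2$ populations $\Pi_1,\dots,\Pi_k$, and that $\Pi_j$ would yield the reward $x_t(j)$ if chosen at stage $t$. When $t$ is calendar time, as with successive patients or successive days of production, there is little reason for the rewards to be independent. We assume only that the sequence of vectors $(x_t(1),\dots,x_t(k))$ is stationary and ergodic, with finite means $\mu_1,\dots,\mu_k$. Let $\mu^*=\max_j\mu_j$. Write $S_n$ for the total reward in the first $n$ stages and $T_n(j)$ for the number of these stages allotted to $\Pi_j$. A rule is *strongly consistent* if

$$S_n/n\to\mu^*\quad\text{a.s.}\tag{1.1}$$

The oldest way to obtain (1.1) is Robbins' method of forced choices [13]. Lai and Robbins [11] asked how the times of these choices should be prescribed, and then turned to adaptive rules. We take up their question for stationary populations.

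A *schedule* is a sequence of positive integers $a_n$ with $a_{n+1}-a_n\ge k$ and $a_n/n\to\infty$. Its *forced-choice rule* samples from $\Pi_j$ at the stages $a_n+j-1$, $n\ge 1$. At every other stage it samples from the population whose forced observations have the largest arithmetic mean. Ties, and stages before $a_1$, go to the smallest index. (Robbins averaged all previous observations. Like [14] we use only the forced ones, since under dependence the others are subject to selection bias.)

The cost of a schedule is governed by $A(n)=\#\{m:a_m\le n\}$. We measure its sparseness by a condition of the form

$$a_{n+1}/a_n\ge1+\epsilon_n\quad\text{for all large }n,\qquad\text{where }1\ge\epsilon_n\downarrow0.\tag{1.2}$$

For independent rewards every schedule gives (1.1); see [5] for almost sure rates. If the rewards are also bounded, the expected regret is $O(A(n))$ as soon as $A(n)/\log n\to\infty$ (cf. [14]). Thus $\epsilon_n$ may tend to zero as slowly as we please, and the logarithmic bound of [11] can be approached to within an arbitrarily slowly growing factor.

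For stationary rewards there is a threshold. Given a stationary sequence $X=(X_t)$, put

$$M_NX=N^{-1}\sum_{n\le N}X_{a_n}.$$

Call $(a_n)$ *good for $L^p$* if $M_NX\to EX_0$ a.s. for every ergodic $X$ with $X_0\in L^p$. Call it *strongly sweeping out* if, for every aperiodic invertible measure-preserving transformation $\tau$ of a Lebesgue probability space, there are sets $U$ of arbitrarily small measure such that $X_t=I_U\circ\tau^t$ satisfies

$$\limsup_N M_NX=1,\qquad\liminf_N M_NX=0\quad\text{a.s.}$$

**Theorem 1.** *Let $\gamma>0$ and $1\le p\le\infty$, and consider the schedules that satisfy (1.2) with $\epsilon_n=(\log n)^{-\gamma}$.*

(i) *If $\gamma>1$ and $p\ge1+1/\gamma$, one of these schedules is good for $L^p$. Its rule is strongly consistent whenever the rewards are in $L^p$, and if $\mu_j<\mu^*$ then*

$$T_n(j)=A(n)+O(1)\asymp\log n\,(\log\log n)^{\gamma}\quad\text{a.s.}\tag{1.3}$$

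(ii) *If $\gamma\le1$ or $p<1+1/\gamma$, none of them is good for $L^p$. For each of them and each $0<\eta<1/2$ there are mixing populations with nonnegative rewards in $L^p$ such that*

$$\mu^*=1-\eta,\qquad\liminf_{n\to\infty}S_n/n\le\eta\quad\text{a.s.}\tag{1.4}$$

*When $\gamma\le1$ the rewards can be taken in $[0,1]$, and the schedule is strongly sweeping out.*

Theorem 1 also answers, in this scale and with the endpoints included, an old question of ergodic theory: how large can the gaps of a sequence be if the pointwise ergodic theorem is to hold along it? The strongest earlier results known to us are as follows.

- Lacunary sequences are strongly sweeping out [1].
- Jones and Wierdl [10] proved that no sequence with $\gamma<1/2$ is good for $L^2$.
- Jones, Lacey and Wierdl [9], building on Bourgain's random sequences [3], obtained sequences that are good for $L^2$ for every $\gamma>1$.
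- Mondal, Roy and Wierdl [12] proved strong sweeping out when $\epsilon_n=(\log\log n)^{-c}$ with $c<1$.

For $L^2$ this left the range $1/2\le\gamma\le1$ undecided. For bounded variables it left an exponential gap, between $\log\log n$ and $\log n$. Part (ii), which is our main result, closes both gaps. Part (i) uses the method of [3, 9], with a truncation added to reach the critical moment.

Section 2 gives the lower bound. It also shows that for $\gamma<1/2$ no other function of the forced observations can succeed, if the rule is to meet the regret condition of [11] for independent rewards. Section 3 constructs good schedules. Section 4 treats special spacings, and shows among other things that $E|x|\log^+|x|<\infty$ is the exact moment condition when $\epsilon_n=n^{-\theta}$, $0<\theta<1$.

A regularity condition such as (1.2) cannot be dispensed with, since sequences made of long blocks of consecutive integers can be good while $A(n)$ grows arbitrarily slowly [2]. The unfavorable populations in (ii) depend on the schedule. We make no claim about rules that also use their unforced observations.

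## 2. A Lower Bound for the Frequency of Forced Observations

In this section $(a_n)$ is any increasing sequence of positive integers that satisfies (1.2) for $n\ge n_0$. Define

$$L_n=1+\left\lceil\frac{\log(1/\epsilon_n)}{\log(1+\epsilon_n)}\right\rceil,\qquad J(h)=\#\{i:2^i\ge h,\ L_{2^i}\le h/16\}.\tag{2.1}$$

The sequence $L_n$ is nondecreasing, and $L_n\le2\epsilon_n^{-1}\log(e/\epsilon_n)$.

**Theorem 2.** *Let $\eta>0$.*

(i) *Suppose that*

$$\sum_n\frac{\epsilon_n}{n\log(e/\epsilon_n)}=\infty.\tag{2.2}$$

*Then there is a mixing stationary sequence $X$ of zeros and ones with $EX_0\le\eta$ and $\limsup M_NX=1$ a.s. Moreover, $(a_n)$ is strongly sweeping out.*

(ii) *Let $\Phi$ be nondecreasing on $[0,\infty)$, with $\Phi(0)=0$ and $\Phi(x)\ge x$. Suppose that for every $c>0$, as $h\to\infty$ through powers of $2$,*

$$\liminf\frac{\Phi(ch)}{hJ(h)}=0.\tag{2.3}$$

*Then there is a mixing stationary sequence $X\ge0$ with $E\Phi(X_0)\le\eta$ and $\limsup M_NX=\infty$ a.s.*

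The proof works with integers that are sums of widely separated terms $a_n$. Such an integer determines its summands, as in Zeckendorf's representation by Fibonacci numbers. We sort these integers into layers according to how many summands they have in each of several ranges of indices. Adding one more term usually moves an integer to a prescribed adjacent layer, and different ranges lead into the same layer from disjoint layers.

Layers of a Hamming cube are familiar test sets in coding theory (see [8]). Here they replace the rotations of tori used in [12].

**Lemma 1.** *Let $n_0\le N_0<\dots<N_J$ be integers, put $\lambda_i=L_{N_i}$, and assume that $w_i=N_i-N_{i-1}-\lambda_i>0$ for $1\le i\le J$. Let $e_i$ denote the $i$th unit vector. There are pairwise disjoint finite sets of integers $Q(r)$, indexed by $r\in\{0,1,\dots\}^J$, such that $Q(0)=\{0\}$ and, for all $r$ and $i$:*

(a) *if $x\in Q(r)$, then $x+a_n\in Q(r+e_i)$ for at least $w_i-2\lambda_ir_i$ values of $n\le N_i$;*

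(b) *if $y\in Q(r+e_i)$, then $y-a_n\in Q(r)$ for at least $r_i+1$ values of $n\le N_i$;*

(c) $(w_i-2\lambda_ir_i)\,\#Q(r)\le(r_i+1)\,\#Q(r+e_i)\le w_i\,\#Q(r)$.

*Proof.* Call a finite set $F$ of indices $\ge n_0$ *separated* if $n-m\ge L_n$ whenever $m<n$ both belong to $F$. Put $\sigma(F)=\sum_{n\in F}a_n$. We claim that if $F$ is separated and has largest element $n$, then

$$a_n\le\sigma(F)<a_{n+1}.\tag{2.4}$$

This is clear if $F=\{n\}$. Otherwise let $m$ be the second largest element. By induction, (1.2) and (2.1),

$$\sigma(F)-a_n<a_{m+1}\le a_n(1+\epsilon_n)^{-(L_n-1)}\le\epsilon_na_n\le a_{n+1}-a_n,$$

which proves (2.4). Hence $\sigma(F)$ determines the largest element of $F$ and then, by subtraction, all the others. So $\sigma$ is one-to-one on separated sets.

Let $W_i=\{n:N_{i-1}+\lambda_i<n\le N_i\}$, a set of $w_i$ indices. Let $\mathcal C_i(m)$ be the family of $m$-element subsets of $W_i$ whose elements are at least $\lambda_i$ apart. Every union $F_1\cup\dots\cup F_J$ with $F_i\in\mathcal C_i(r_i)$ is separated. Define

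$$Q(r)=\{\sigma(F_1\cup\dots\cup F_J):F_i\in\mathcal C_i(r_i)\text{ for each }i\}.$$

These sets are disjoint, and $\#Q(r)=\prod_i\#\mathcal C_i(r_i)$.

Each element of $F_i$ prevents fewer than $2\lambda_i$ indices from being adjoined to $F_i$, which gives (a). Any element may be deleted, which gives (b). For (c), count in two ways the pairs $F\subset F'$ with $F\in\mathcal C_i(r_i)$ and $F'\in\mathcal C_i(r_i+1)$. ∎

We pass from sets of integers to stationary sequences by the standard device of random translates.

**Lemma 2.** *For $s=1,2,\dots$ let $H_s>0$, and let $B_s,D_s$ be finite nonempty sets of integers with $\sum_s\#D_s/\#B_s<\infty$. There is a mixing stationary sequence $X$ with values in $\{0,H_1,H_2,\dots\}$ that has the following two properties. For every $\Phi\ge0$ with $\Phi(0)=0$,*

$$E\Phi(X_0)\le\sum_s\Phi(H_s)\,\#D_s/\#B_s.\tag{2.5}$$

*With probability one, for infinitely many $s$ there is an $x\in B_s$ such that*

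$$X_t\ge H_s\quad\text{whenever }x+t\in D_s.\tag{2.6}$$

*Proof.* Let $\xi_{s,t}$, $s\ge1$, $t\in\mathbb Z$, be independent indicator variables with $E\xi_{s,t}=1/\#B_s$. Put

$$X_t=\max\{H_s:\xi_{s,t-d}=1\text{ for some }d\in D_s\},\qquad\max\varnothing=0.$$

A given $s$ enters this maximum with probability at most $\#D_s/\#B_s$. So only finitely many enter, and (2.5) holds. As a shift-equivariant function of an i.i.d. sequence, $X$ is stationary and mixing.

The events $\{\xi_{s,-x}=1\text{ for some }x\in B_s\}$ are independent, and each has probability at least $1-e^{-1}$. Infinitely many of them therefore occur, and each implies (2.6). ∎

*Proof of Theorem 2.* (i) Let $q\ge4$ be an integer, and suppose that the numbers in Lemma 1 satisfy

$$N_{i-1}\le N_i/q,\qquad\lambda_i\le N_i/q\qquad(1\le i\le J).\tag{2.7}$$

Put $r_i=1+\lfloor N_i/(2q\lambda_i)\rfloor$ and

$$D=Q(r),\qquad B=\bigcup_iQ(r-e_i).$$

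We have $w_i-2\lambda_i(r_i-1)\ge(1-3/q)N_i>0$. Repeated use of (a) shows that $D$ is nonempty. It also follows from (a) that for every $x\in B$ there is an $N\in\{N_1,\dots,N_J\}$ with

$$\#\{n\le N:x+a_n\notin D\}\le3N/q.\tag{2.8}$$

By (c) and the disjointness of the layers,

$$\frac{\#B}{\#D}\ge\sum_{i=1}^J\frac{r_i}{w_i}\ge\frac1{2q}\sum_{i=1}^J\frac1{L_{N_i}}.\tag{2.9}$$

Condition (2.2) implies $\sum_n1/(nL_n)=\infty$. Since $L_n$ is monotone, $\sum_m1/L_{q^m}=\infty$. The terms of this series with $L_{q^m}>q^{m-1}$ have a finite sum. By choosing $N_0,\dots,N_J$ among the remaining powers of $q$, we can satisfy (2.7) and make both $N_0$ and the right side of (2.9) as large as we wish.

For each $s$, do this with $q=s+3$, so as to obtain sets $B_s,D_s$ with $N_0\ge s$ and $\#D_s/\#B_s\le\eta2^{-s}$. Apply Lemma 2 with $H_s=1$. Then $EX_0\le\eta$, and (2.6) and (2.8) give $\limsup M_NX=1$ a.s.

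Strong sweeping out now follows by the category argument of del Junco and Rosenblatt [6]. Given $\tau$, write $M_NI_U$ for the averages of $I_U\circ\tau^t$. Let $\mathcal G_m$ consist of the measurable sets $U$ with

$$P\Big\{\sup_{N\ge m}M_NI_U>1-1/m\Big\}>1-1/m.$$

This class is closed under enlargement of $U$. It is open in the complete metric $P(U\triangle U')$, because the inequality already holds with the supremum taken over some finite range of $N$.

We show that $\mathcal G_m$ contains arbitrarily small sets. For the sequence $X$ just constructed, choose $N'$ so that $\max_{m\le N\le N'}M_NX>1-1/m$ with probability at least $1-\eta$. Take a Rokhlin tower for $\tau$ of height at least $a_{N'}/\eta$ and measure at least $1-\eta$. Let $U$ be the union of the levels $t$ for which $X_t=1$. Averaging over $X$, we find a realization for which

$$P(U)+P\Big\{\max_{m\le N\le N'}M_NI_U\le1-1/m\Big\}\le4\eta.$$

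Since $\eta$ is arbitrary, $\mathcal G_m$ contains arbitrarily small sets and is therefore dense. By Baire's theorem, the sets $U$ such that both $U$ and its complement belong to every $\mathcal G_m$ are dense. These sets have the required upper and lower limits.

(ii) Let $h\ge2n_0$ be a power of $2$ with $J=J(h)\ge1$. In Lemma 1 take $N_i=2^{i-1}h$ for $0\le i\le J$, and $r_i=N_i/h-1$ for $i\ge1$. Then $\lambda_i\le h/16\le N_i/16$, so

$$w_i-2\lambda_ir_i\ge N_i/2-N_i/16-N_i/8\ge N_i/4.$$

This time put

$$D=-Q(r),\qquad B=-\bigcup_iQ(r+e_i).$$

By (a), $D$ is nonempty. By (c), $\#B/\#D\ge hJ(h)/4$. By (b), for every $x\in B$ there is an $N\ge h$ such that $x+a_n\in D$ for at least $N/h$ values of $n\le N$.

Use (2.3) to choose $h_s\to\infty$ with

$$4\Phi(sh_s)/(h_sJ(h_s))\le\eta2^{-s}.$$

Apply Lemma 2 to the corresponding sets, with $H_s=sh_s$. Its summability hypothesis holds because $\Phi(H_s)\ge1$. Then $E\Phi(X_0)\le\eta$, and with probability one there are infinitely many $s$ for which $M_NX\ge s$ for some $N\ge h_s$. ∎

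*Proof of Theorem 1(ii).* If $\gamma\le1$, then (2.2) holds, since $\sum1/(n\log n\log\log n)=\infty$. If $\gamma>1$, then $L_{2^i}=O(i^\gamma\log i)$, so $J(h)\ge c(h/\log h)^{1/\gamma}$ for some $c>0$ and all large $h$. Hence (2.3) holds for $\Phi(x)=x+x^p$ when $p<1+1/\gamma$.

In either case Theorem 2 provides a mixing sequence $X\ge0$ in $L^p$ with $EX_0\le\eta$ and $\limsup M_NX\ge1$ a.s. In particular the schedule is not good for $L^p$.

Let $x_t(1)=X_t$, and let $x_t(j)=1-\eta$ for $j\ge2$. Suppose that $M_NX>1-\eta/2$, and put $N'=\lfloor(1+\eta/2)N\rfloor$. Since $X\ge0$, we have $M_mX>1-\eta$ for $N\le m\le N'$. So every unforced stage between $a_N$ and $a_{N'}$ is allotted to $\Pi_1$. Moreover

$$a_{N'}/a_N\ge(1+\epsilon_{2N})^{N'-N}\to\infty,$$

and $A(n)=o(n)$. It follows that $\limsup T_n(1)/n=1$ a.s. Finally $S_n\le\sum_{t\le n}X_t+n-T_n(1)$, and the ergodic theorem gives (1.4). ∎

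One might hope to avoid the difficulty by using a statistic other than the mean. A change of measure like the one in [11, Theorem 2] shows that, for sparse enough schedules, this conflicts with good behavior under independence.

**Theorem 3.** *Let $k=2$, and let the schedule satisfy (1.2) with $\epsilon_n=(\log n)^{-\gamma}$, $0<\gamma<1/2$. Consider any rule that makes the forced choices, and whose choice at each other stage is a function of the stage and of the previous forced observations. Suppose that for all independent Bernoulli populations its expected regret is $o(n^c)$ for every $c>0$. Then there are mixing populations with rewards in $\{0,1\}$ for which $\mu_1<\mu_2$ and $\limsup T_n(1)/n=1$ a.s.*

*Proof.* Choose $\gamma<\gamma'<1-\gamma$. For large $m$ put

$$q=\lceil(\log m)^{\gamma'}\rceil,\qquad J=\lfloor\log m/\log q\rfloor,\qquad N_i=mq^i\le m^2.$$

Then (2.7) holds, and the right side of (2.9) is at least a constant multiple of $(\log m)^{1-\gamma-\gamma'}/(\log\log m)^2$, which tends to infinity. The bound in (2.8) is $O(N(\log N)^{-\gamma'})$, which is $o(\log a_N)$ by (1.2).

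Lemma 2 therefore yields a sequence $Z$ of zeros and ones with $EZ_0\le1/4$ and the following property. If $d_N=\#\{n\le N:Z_{a_n}=0\}$, then

$$3^{d_N}\le a_N^{1/4}\quad\text{for infinitely many }N,\quad\text{a.s.}\tag{2.10}$$

Given $Z$, let the rewards be independent Bernoulli variables, with mean $1/4+Z_t/2$ for $x_t(1)$ and mean $1/2$ for $x_t(2)$. They form a shift-equivariant function of an i.i.d. sequence, and $\mu_1\le3/8$.

Let $P'$ refer to independent Bernoulli populations with means $3/4$ and $1/2$. The event $V_N=\{T_{a_N}(2)>a_N^{3/4}\}$ is determined by the first $N$ pairs of forced observations. By the hypothesis and Markov's inequality, $P'(V_N)=o(a_N^{-1/2})$. Given $Z$, the likelihood ratio of these pairs with respect to $P'$ is at most $3^{d_N}$. Hence $P(V_N\mid Z)\to0$ along the values of $N$ in (2.10). By Fatou's lemma, $V_N$ fails for infinitely many $N$ a.s. ∎

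## 3. Construction of Consistent Schedules

Following [3, 9], we draw each $a_n$ at random from an interval and then fix the outcome. The average over the intervals can be handled by the ordinary ergodic theorem. The error made in replacing each interval by one of its points has a uniformly small Fourier transform, so it is small in mean square for all stationary sequences at once.

Assume that

$$\epsilon_1=1,\qquad\epsilon_n\downarrow0,\qquad n\epsilon_n\text{ is nondecreasing},\qquad\sum_n\epsilon_n/n<\infty.\tag{3.1}$$

Define

$$\delta_n=n^{-1}\sum_{m\le n}\epsilon_m,\qquad\Psi(x)=x+x\sum_{n\ge\max(x,1)}\frac{\min(1,x\delta_n)}n\quad(x\ge0).\tag{3.2}$$

Then $\delta_n$ is nonincreasing and $\delta_n\ge1/n$. Also $\sum\delta_n/n\le2\sum\epsilon_n/n$, so $\Psi$ is finite.

**Theorem 4.** *Under (3.1) there is a schedule that satisfies (1.2), has $\log a_n\asymp n\delta_n$, and has the following properties.*

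(i) *$M_NX\to EX_0$ a.s. for every stationary ergodic $X$ with $E\Psi(|X_0|)<\infty$.*

(ii) *If $E\Psi(|x_1(j)|)<\infty$ for all $j$, then the forced-choice rule is strongly consistent, and $T_n(j)=A(n)+O(1)$ a.s. whenever $\mu_j<\mu^*$.*

*Proof.* Put $t_0=0$, $\ell_1=k$, and

$$t_n=t_{n-1}+2\ell_n,\qquad\ell_{n+1}=\lceil\epsilon_nt_n\rceil,\qquad I_n=\{t_n-\ell_n+1,\dots,t_n\}.$$

By (3.1), $\epsilon_n\ge1/n$ and

$$\epsilon_{n+1}t_{n+1}\ge\frac n{n+1}\Big(1+\frac2n\Big)\epsilon_nt_n=\frac{n+2}{n+1}\,\epsilon_nt_n.$$

So $\ell_n$ is nondecreasing and tends to infinity, and $\epsilon_nt_n\ge2$. It follows that $1+2\epsilon_n\le t_{n+1}/t_n\le1+3\epsilon_n$, whence $\log t_n\asymp n\delta_n$. Any choice of $a_n\in I_n$ has $a_{n+1}-a_n>\ell_{n+1}\ge\epsilon_na_n$. It is therefore a schedule that satisfies (1.2) and has the stated growth.

Choose the $a_n$ independently and uniformly from the $I_n$, and let

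$$G_N(\alpha)=\frac1N\sum_{n\le N}\Big(e^{ia_n\alpha}-\frac1{\ell_n}\sum_{t\in I_n}e^{it\alpha}\Big).$$

Hoeffding's inequality, applied to the real and imaginary parts, gives $P\{|G_N(\alpha)|>u\}\le4e^{-Nu^2/4}$. Take $u^2=16N^{-1}\log t_N$, and let $\alpha$ run over $t_N^2$ equally spaced points of the circle. The resulting probabilities add up to at most $4t_N^{-2}$, which is summable in $N$. Since $|G_N'|\le2t_N$, passing from these points to the whole circle changes the maximum by $O(1/N)$. By the Borel–Cantelli lemma we can therefore fix a schedule and a constant $K$ such that

$$\sup_\alpha|G_N(\alpha)|^2\le K\delta_N\quad\text{for all }N.\tag{3.3}$$

(i) Define $\overline M_NX=N^{-1}\sum_{n\le N}\ell_n^{-1}\sum_{t\in I_n}X_t$. By (3.3) and the spectral representation, every square integrable stationary sequence $Y$ satisfies

$$E(M_NY-\overline M_NY)^2\le K\delta_NEY_0^2.\tag{3.4}$$

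Lemma 3 below shows that

$$\overline M_NY\to EY_0\quad\text{a.s. for every integrable ergodic }Y.\tag{3.5}$$

We may assume $X\ge0$. As in Etemadi's proof of the strong law [7], fix $\beta>1$ and first let $N$ run through the set $\mathcal N$ of numbers $N_1=1$, $N_{i+1}=\lceil\beta N_i\rceil$. For each such $N$ write $X=X'+X''+X'''$, where

$$X'=XI_{\{X\le1/\delta_N\}},\qquad X''=XI_{\{1/\delta_N<X\le N\}},\qquad X'''=XI_{\{X>N\}}.$$

The sum of $1/n$ over $N_i<n\le N_{i+1}$ is at least $1-1/\beta$, and $\delta_n$ is nonincreasing. Hence

$$\sum_{N\in\mathcal N}\big(\delta_NE(X_0')^2+EX_0''\big)=E\Big[X_0\sum_{N\in\mathcal N,\ N\ge X_0}\min(1,X_0\delta_N)\Big]\le\frac\beta{\beta-1}E\Psi(X_0)<\infty.$$

Apply (3.4) to $X'$, and the bound $E|M_NX''-\overline M_NX''|\le2EX_0''$ to $X''$. We obtain $(M_N-\overline M_N)(X'+X'')\to0$ a.s. along $\mathcal N$.

Next, $P\{M_NX'''\ne0\}\le NP\{X_0>N\}$, which is summable over $\mathcal N$ because $EX_0<\infty$. By (3.5), $\limsup\overline M_NX'''\le EX_0I_{\{X_0>c\}}$ for every $c$, so $\overline M_NX'''\to0$ a.s. These facts and (3.5) give $M_NX\to EX_0$ a.s. along $\mathcal N$.

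Since $NM_NX$ is nondecreasing in $N$, all limit points of the full sequence lie between $\beta^{-1}EX_0$ and $\beta EX_0$. Letting $\beta\downarrow1$ through a sequence proves (i).

(ii) Apply (i) to $X_t=x_{t+j-1}(j)$. The mean of the forced observations from $\Pi_j$ tends to $\mu_j$, so an inferior population receives only finitely many unforced stages. This proves the assertion about $T_n(j)$.

The rule changes population $O(A(n))=o(n)$ times up to stage $n$. By Lemma 3,

$$S_n=\sum_j\mu_jT_n(j)+o(n)=n\mu^*+o(n)\quad\text{a.s.}\qquad∎$$

**Lemma 3.** *Let $Y$ be stationary and ergodic with finite mean $\mu$. Then $\overline M_NY\to\mu$ a.s. Moreover, with probability one,*

$$\sum_{t\le n}u_t(Y_t-\mu)=o(n)$$

*simultaneously for all sequences $u_t\in\{0,1\}$ that change value $o(n)$ times up to $n$.*

*Proof.* For any $\eta>0$ we can write

$$Y_t-\mu=g_t-g_{t+1}+Z_t,$$

where $g$ is bounded and $Z$ is stationary and ergodic with $E|Z_0|\le\eta$. To see this, first truncate $Y$. The truncated sequence differs from its moving average by a sequence of the form $g_t-g_{t+1}$, and a long moving average is close in $L^1$ to its mean.

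The differences $g_t-g_{t+1}$ telescope over each $I_n$, and $\ell_n\to\infty$. So their contribution to $\overline M_NY$ tends to zero.

Put $v_t=1/\ell_n$ for $t_{n-1}<t\le t_n$. These weights are nonincreasing, and $\sum_{t\le t_N}v_t=2N$. Summation by parts and the ergodic theorem give

$$|\overline M_NZ|\le N^{-1}\sum_{t\le t_N}v_t|Z_t|\to2E|Z_0|\le2\eta.$$

In the second assertion the differences again telescope, contributing $o(n)$, and the remainder is at most $\sum_{t\le n}|Z_t|\le\eta n+o(n)$. Let $\eta\downarrow0$ through a sequence. ∎

## 4. Moment Conditions and Allocation Rules for Special Spacings

We now compare Theorems 2 and 4 in some particular cases. In Examples 1–3, $\epsilon_n$ eventually decreases and $n\epsilon_n$ eventually increases to infinity. The first three conditions in (3.1) can then be met by fixing a large $m$ and redefining $\epsilon_n=\min(1,m\epsilon_m/n)$ for $n<m$.

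The deduction of (1.4) from Theorem 2 used only $n\epsilon_n\to\infty$. So in these three examples each counterexample supplied by Theorem 2 also makes the rule inconsistent. Below, $c$ denotes a positive constant and $\Phi$ a nondecreasing function with $\Phi(0)=0$ and $\Phi(x)\ge x$.

**Example 1.** Let $\epsilon_n=(\log n)^{-\gamma}$ with $\gamma>1$. Then (3.1) holds and $\delta_n\sim\epsilon_n$. Splitting the sum in (3.2) at $\log n=x^{1/\gamma}$ gives

$$\Psi(x)=O(x^{1+1/\gamma})\quad\text{as }x\to\infty.$$

The schedule of Theorem 4 has $\log a_n\asymp n(\log n)^{-\gamma}$, so $A(n)\asymp\log n\,(\log\log n)^\gamma$. This proves Theorem 1(i).

For rewards with finite variance one can go a little further. Since $\Psi(x)=O(x^2)$ whenever (3.1) holds, good schedules exist with $\epsilon_n=1/(\log n\,(\log\log n)^{1+c})$. On the other hand, $\epsilon_n=c/\log n$ always gives strong sweeping out. The terms of the series in (2.2) and (3.1) differ by the factor $\log(e/\epsilon_n)$, and we have not decided the cases that fall between them.

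**Example 2.** Let $\epsilon_n=n^{-\theta}$ with $0<\theta<1$. The schedule of Theorem 4 has $A(n)\asymp(\log n)^{1/(1-\theta)}$. Splitting the sum in (3.2) at $n=x^{1/\theta}$ gives $\Psi(x)=O(x\log x)$. The rule is therefore strongly consistent whenever

$$E|x_1(j)|\log^+|x_1(j)|<\infty\quad\text{for all }j.\tag{4.1}$$

In the other direction, $L_N=O(N^\theta\log N)$. If $1<\theta'<1/\theta$ and $h$ is large, then $L_N\le h/16$ for all $N\le h^{\theta'}$. Hence $J(h)\ge c\log h$, and (2.3) holds for every $\Phi(x)=o(x\log x)$. Thus no schedule with this spacing permits $x\log x$ in (4.1) to be replaced by a function of smaller order.

**Example 3.** Let $\epsilon_n=(\log n)^b/n$ with $b>1$, so that $\delta_n\asymp(\log n)^{b+1}/n$. Splitting the sum in (3.2) at $n=x(\log x)^{b+1}$ gives $\Psi(x)=O(x\log\log x)$.

Here $L_N=O(N(\log N)^{1-b})$. For large $h$ we have $L_N\le h/16$ whenever $N\le h(\log h)^{(b-1)/2}$, so $J(h)\ge c\log\log h$. The exact moment function for this spacing is therefore $x\log\log x$.

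More generally, if $n\epsilon_n/\log n\to\infty$, then $L_N=o(N)$ and $J(h)\to\infty$. Theorem 2(ii) with $\Phi(x)=x$ shows that no such schedule is good for $L^1$. A finite mean, the standing moment assumption in [11], is thus never enough at these spacings. Christ [4] has constructed sequences of arbitrarily fast polynomial growth whose averages satisfy a weak $L^1$ maximal inequality. Our argument does not cover the intermediate range, in which $n\epsilon_n\to\infty$ and $n\epsilon_n=O(\log n)$.

**Example 4.** Select each large integer $t$ independently with probability $p_t=(\log\log t)^\gamma/t$, and let $A(n)$ count the selected integers up to $n$. For $\gamma>1$ the resulting sequence is a.s. good for $L^2$ [3]. We show that for $0<\gamma\le1$ it is a.s. strongly sweeping out, so that Bourgain's exponent cannot be lowered even for bounded variables.

By the strong law, $A(n)\sim\log n\,(\log\log n)^\gamma$. Put

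$$\eta_t=1/(\log\log t\cdot\log\log\log\log t).$$

Call $s$ *close* if $t<s\le(1+\eta_t)t$ for some selected $t$. Whether $s$ is close is determined by the selections before $s$. Since $p_t$ decreases and $t\eta_tp_t\to0$,

$$\sum_{s\le n,\ s\text{ close}}p_s\le\sum_{t\le n,\ t\text{ selected}}t\eta_tp_t=o(A(n)).$$

By Lévy's conditional form of the Borel–Cantelli lemma, the number of selected close integers up to $n$ is a.s. either bounded or asymptotic to the left side. Deleting them therefore leaves a subsequence $(a_n')$ of relative density one, with $\log\log a_n'\sim\log n$.

Since $a_{n+1}'/a_n'>1+\eta_{a_n'}$, this subsequence satisfies (1.2) with $\epsilon_n=1/(2\log n\cdot\log\log\log n)$, for which (2.2) holds. It is strongly sweeping out by Theorem 2(i). So is the original sequence, because deleting terms of relative density zero does not change the upper and lower limits of averages of a bounded sequence.

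## References

1. M. Akcoglu, A. Bellow, R. L. Jones, V. Losert, K. Reinhold-Larsson and M. Wierdl, The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters, *Ergodic Theory Dynam. Systems* **16** (1996), 207–253.
2. A. Bellow and V. Losert, On sequences of density zero in ergodic theory, *Contemp. Math.* **26** (1984), 49–60.
3. J. Bourgain, On the maximal ergodic theorem for certain subsets of the integers, *Israel J. Math.* **61** (1988), 39–72.
4. M. Christ, A weak type (1,1) inequality for maximal averages over certain sparse sequences, preprint, 2011.
5. W. Cowan and M. N. Katehakis, Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret, arXiv:1505.02865, 2015.
6. A. del Junco and J. Rosenblatt, Counterexamples in ergodic theory and number theory, *Math. Ann.* **245** (1979), 185–197.
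7. N. Etemadi, An elementary proof of the strong law of large numbers, *Z. Wahrsch. Verw. Gebiete* **55** (1981), 119–122.
8. J. Friedman and J.-P. Tillich, Generalized Alon–Boppana theorems and error-correcting codes, *SIAM J. Discrete Math.* **19** (2005), 700–718.
9. R. L. Jones, M. Lacey and M. Wierdl, Integer sequences with big gaps and the pointwise ergodic theorem, *Ergodic Theory Dynam. Systems* **19** (1999), 1295–1308.
10. R. L. Jones and M. Wierdl, Convergence and divergence of ergodic averages, *Ergodic Theory Dynam. Systems* **14** (1994), 515–535.
11. T. L. Lai and H. Robbins, Asymptotically efficient adaptive allocation rules, *Adv. in Appl. Math.* **6** (1985), 4–22.
12. S. Mondal, M. Roy and M. Wierdl, Sublacunary sequences that are strong sweeping out, *New York J. Math.* **29** (2023), 1060–1074.
13. H. Robbins, Some aspects of the sequential design of experiments, *Bull. Amer. Math. Soc.* **58** (1952), 527–535.
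14. S. Vakili, K. Liu and Q. Zhao, Deterministic sequencing of exploration and exploitation for multi-armed bandit problems, *IEEE J. Sel. Topics Signal Process.* **7** (2013), 759–767.
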